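\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\hu}{\hat{u}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The exact oracle complexity of Lipschitz and restricted monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Dai proved that mirror extrapolation solves relatively Lipschitz and restricted monotone variational inequalities at the linear rate $\sqrt{1+\kappa^2}-\kappa$, where $\kappa$ is the ratio of the two constants. We ask whether this rate belongs to the problem or only to the proof. For Lipschitz operators we find the least worst-case error after $N$ operator evaluations exactly, for every $N$. It is an explicit expression in Fibonacci polynomials, it is attained by operator extrapolation with new step sizes, and its rate is $(\sqrt{1+\kappa^2/4}-\kappa/2)^2$. For $\kappa\leqslant1$ the lower bound holds against all randomized algorithms, even when the feasible set is known. In the relatively Lipschitz class, it follows that the rate of Zhang and Dai is optimal up to $\kappa^3/8$. We also show that their rate is asymptotically exact as $\kappa\to\infty$ and that their sublinear bound has the optimal constant. Finally, removing the constraints or adding monotonicity makes the problem strictly easier.
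\end{abstract}

\section{Introduction}

First-order methods for variational inequalities (VI) are usually compared by the number of times they evaluate the operator. The extragradient (EG) method \cite{Kor} and its non-Euclidean versions \cite{Nem,Nes} use two evaluations per iteration. Popov's method \cite{Pop}, forward-reflected-backward splitting \cite{MT} and operator extrapolation \cite{KLL} use one, at the price of a shorter step. Zhang and Dai \cite{ZD} organized methods of these two kinds into a mirror EG framework and a mirror extrapolation (EP) framework.

Neither Lipschitz continuity nor monotonicity is needed in full by these methods. The former can be replaced by relative Lipschitzness with a constant $\lambda$ \cite{CST}. The latter can be replaced by an inequality, with a constant $\mu$, that compares each point with the solution only \cite{DL,KLL}. This inequality is called restricted, generalized strong, or quasi-strong monotonicity. Put $\kappa=\mu/\lambda$. For Lipschitz operators, Kotsalis, Lan and Li \cite{KLL} proved that the Bregman distance to the solution decreases at the rate $(1+\kappa)^{-1}$ per evaluation. Under relative Lipschitzness, Zhang and Dai \cite[Theorem 4]{ZD} improved this to
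\[
\rho:=\sqrt{1+\kappa^2}-\kappa,
\]
which is the best value that their parameter conditions allow for constant steps.

The lower bounds known to us come from strongly monotone affine problems \cite{IAGM,ASMLG,ZHZ}. They have the right order, but not the constant of the upper bounds. The sharpest is due to Shugart and Altschuler \cite{SA}, who showed that Krylov methods cannot reduce the squared distance at a rate better than $1-(\frac{8}{3\sqrt3}+o(1))\kappa\approx1-1.54\kappa$. Since $\rho\approx1-\kappa$, a factor of about $1.54$ remains. Exact answers are available for smooth convex minimization \cite{KF,Dro,TD,DT}, for fixed points of contractions \cite{PR}, and for minimization under a restricted secant inequality and an error bound \cite{GIGM}. We know of none for constrained Lipschitz VIs.

This leads to our question: is $\rho$ a property of the problem class, and if not, what is the true optimum? For Lipschitz operators we answer it for every number $N$ of evaluations. The optimal worst-case contraction is the number $E_N(\kappa)$ in \eqref{closed} below, and
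\begin{equation}\label{q}
q^{2N}\leqslant E_N(\kappa)\leqslant 2q^{2N},\qquad q:=\sqrt{1+\kappa^2/4}-\kappa/2.
\end{equation}
It is attained by the EP method with suitable step sizes (Theorem \ref{thUp}). The worst case is a shift operator on a box (Theorem \ref{thBox}). For $\kappa\leqslant1$, a variant on a product of simplices gives the same lower bound for all randomized algorithms (Theorem \ref{thRand}). For relatively Lipschitz operators we determine the exact constant when $\mu=0$. When $\mu>0$ we locate the optimal rate in an interval of length at most $\kappa^3/8$ with right endpoint $\rho$, but do not determine it (Theorem \ref{thRel}). Theorem \ref{thSep} explains why the earlier lower bounds could not match: both the unconstrained and the monotone subclasses admit strictly faster methods.

Section 2 collects notation and tools, and Section 3 states the problem and the assumptions. Section 4 describes the classes of algorithms and the step sizes. Section 5 contains the upper and lower bounds. Section 6 lists the questions that remain open.

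\section{Preliminaries}

\subsection{Notation}
We work in $\RR^d$ with a norm $\|\cdot\|$ and its dual $\|\cdot\|_*$; the Euclidean norm is $\|\cdot\|_2$. We write $t_+=\max\{t,0\}$, and $\one$ for the vector of ones. The subspace of vectors whose coordinates of index greater than $k$ vanish is denoted by $V_k$. The numbers $q$ and $\rho$ satisfy
\begin{equation}\label{qrho}
1-q^2=\kappa q,\qquad 1-\rho^2=2\kappa\rho .
\end{equation}

\subsection{Bregman distance tools}
Let $\cU\subset\RR^d$ be nonempty, closed and convex. Let $\psi$ be convex and differentiable on a neighborhood of $\cU$. Its Bregman distance is
\[
D(u,v)=D_\psi(u,v):=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle .
\]
We assume that the minimization problems defining the iterates have solutions, as is the case if $\psi$ is strongly convex or $\cU$ is compact. The next lemma is standard; see \cite[Lemma 2.1]{KLL}.

\begin{lemma}\label{lemThree}
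Let $v\in\cU$ and $\gamma>0$. If $u^+$ minimizes $\langle\xi,\cdot\rangle+\gamma D(\cdot,v)$ over $\cU$, then
\[
\langle\xi,u^+-u\rangle\leqslant\gamma\big(D(u,v)-D(u,u^+)-D(u^+,v)\big),\quad\forall u\in\cU .
\]
\end{lemma}

\subsection{Fibonacci polynomial tools}
Fix $\kappa>0$ and $N\geqslant1$. The Fibonacci polynomials in $\kappa$ are given by $\Phi_0=0$, $\Phi_1=1$ and $\Phi_{j+1}=\kappa\Phi_j+\Phi_{j-1}$.

\begin{definition}\label{defE}
Let $\tau:=\max\{\kappa,\sqrt{\Phi_{N-1}/\Phi_{N+1}}\}$, and define $c_0,\dots,c_{N+1}>0$ by
\begin{equation}\label{rec}
c_{N+1}=1,\qquad c_N=\tau,\qquad c_{k-1}=\kappa c_k+c_{k+1}\quad(1\leqslant k\leqslant N).
\end{equation}
We set $E_N(\kappa):=\tau/(c_0c_1)$.
\end{definition}

The function $E_N$ is continuous. Induction on $k$ gives
\begin{equation}\label{shift}
c_j=\Phi_kc_{j+k-1}+\Phi_{k-1}c_{j+k}\qquad(j\geqslant0,\ k\geqslant1,\ j+k\leqslant N+1).
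\end{equation}
In particular $c_0=\tau\Phi_{N+1}+\Phi_N$ and $c_1=\tau\Phi_N+\Phi_{N-1}$, so that
\begin{equation}\label{closed}
E_N(\kappa)=
\begin{cases}
\big(\Phi_N+\sqrt{\Phi_{N-1}\Phi_{N+1}}\big)^{-2}&\text{if }\Phi_{N-1}\geqslant\kappa^2\Phi_{N+1},\\[3pt]
\kappa/(\Phi_{N+1}\Phi_{N+2})&\text{otherwise.}
\end{cases}
\end{equation}
For example, $E_1(\kappa)=1/(1+\kappa^2)$, and $E_N(1)=\frac12,\frac16,\frac1{15},\frac1{40},\dots$.

Observe that $\tau$ minimizes $(t\Phi_{N+1}+\Phi_N)(t\Phi_N+\Phi_{N-1})/t$ over $t\geqslant\kappa$. If $t=1/q=\kappa+q$ is used in place of $\tau$, then \eqref{rec} has the solution $c_k=q^{k-N-1}$ and this expression equals $q^{-2N}$. This proves the first inequality in \eqref{q}.

The following lemma, proved in the Appendix, supplies the optimal step sizes.

\begin{lemma}\label{lemW}
Define
\begin{equation}\label{Wopt}
a_k:=\frac{\Phi_k\,(c_0c_k-c_1c_{k+1})}{\kappa\,c_0c_1c_kc_{k+1}}\quad(0\leqslant k\leqslant N),\qquad
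\gamma_k:=\frac1{c_{k-1}c_k}+\kappa a_{k-1}\quad(1\leqslant k\leqslant N+1).
\end{equation}
Then $a_0=0$, all $a_k$ are nonnegative, and $a_N(\tau-\kappa)=0$. Moreover, for $1\leqslant k\leqslant N$,
\[
\gamma_{k+1}=\gamma_k+2\kappa a_k,\qquad \gamma_kc_k=a_kc_{k+1}+a_{k-1}c_{k-1}.
\]
\end{lemma}

\section{The problem formulation and assumptions}

\subsection{The problem formulation}
For a continuous operator $F:\cU\to\RR^d$, we look for $\hu\in\cU$ such that
\begin{equation}\label{VI}
\langle F(\hu),u-\hu\rangle\geqslant0,\quad\forall u\in\cU .
\end{equation}
An algorithm receives $\cU$, $\psi$, the constants $\lambda$ and $\mu$ below, and a point $u_0\in\cU$. It evaluates $F$ at $N$ points and returns $\tilde u\in\cU$. Its \emph{worst-case contraction} on a class of problems is the supremum of $\EE D(\hu,\tilde u)/D(\hu,u_0)$ over all $(d,\cU,\psi,F,u_0)$ in the class with $D(\hu,u_0)>0$.

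\subsection{Assumptions}
We use two Lipschitz-like conditions with a constant $\lambda>0$.

\begin{assumption}\label{asLip}
The function $\psi$ is $1$-strongly convex on $\cU$ with respect to $\|\cdot\|$, and $\|F(u)-F(v)\|_*\leqslant\lambda\|u-v\|$ for all $u,v\in\cU$.
\end{assumption}

\begin{assumption}[relative Lipschitzness \cite{CST}]\label{asRel}
For all $u,v,z\in\cU$,
\[
\langle F(v)-F(u),v-z\rangle\leqslant\lambda\big(D(v,u)+D(z,v)\big).
\]
\end{assumption}

Assumption \ref{asLip} implies
\begin{equation}\label{GM}
\langle F(v)-F(u),v-z\rangle\leqslant2\lambda\sqrt{D(v,u)D(z,v)},
\end{equation}
and hence Assumption \ref{asRel}. The monotone-like condition is the following.

\begin{assumption}[restricted monotonicity \cite{KLL,ZD}]\label{asMon}
There are a constant $\mu\geqslant0$ and a point $\hu\in\cU$ such that $\langle F(u),u-\hu\rangle\geqslant2\mu D(\hu,u)$ for all $u\in\cU$.
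\end{assumption}

Letting $u$ tend to $\hu$ along segments shows that $\hu$ solves \eqref{VI}. We always write $\kappa=\mu/\lambda$. Since $F(\hu)$ need not vanish, $\kappa$ may exceed $1$. In all proofs we divide $F$ by $\lambda$, so that $\lambda=1$ and $\mu=\kappa$.

\begin{remark}
In \cite{ZD}, Assumption \ref{asMon} is written with a supremum over the subgradients of the mirror function. If that function includes the indicator of a bounded set with more than one point, the supremum is infinite at some boundary point. Their proof uses only the subgradient selected by the method. We state the condition for the selection $\nabla\psi(u)$, as in \cite[(1.7)]{KLL}.
\end{remark}

\section{Algorithmic frameworks}

\subsection{Two classes of algorithms}
A \emph{randomized algorithm} chooses each query point in $\cU$, and its output, as an arbitrary measurable function of its input, the previous answers and a random seed. The second class is more concrete.

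\begin{definition}
A \emph{mirror span method} generates points
\[
u_k\in\arg\min_{u\in\cU}\{\psi(u)-\langle\zeta_k,u\rangle\},\qquad
\zeta_k\in\operatorname{span}\{\nabla\psi(u_j),F(u_j):0\leqslant j<k\},
\]
for $k=1,\dots,N$, and returns a convex combination of $u_0,\dots,u_N$.
\end{definition}

After renumbering the points, this class contains the five methods singled out in \cite{ZD}, started from the subgradient $\nabla\psi(u_0)$. These are mirror prox, dual extrapolation, operator extrapolation, and the Bregman EG and EP methods.

\subsection{The extrapolation method}
Let $a_0=0$, $a_k\geqslant0$, $\gamma_k>0$ and $u_{-1}=u_0$. For $k=1,\dots,N$ we set
\begin{equation}\label{EP}
\left\{\begin{aligned}
\xi_k&=a_kF(u_{k-1})+a_{k-1}\big(F(u_{k-1})-F(u_{k-2})\big),\\
u_k&\in\arg\min_{u\in\cU}\{\langle\xi_k,u\rangle+\lambda\gamma_kD(u,u_{k-1})\}.
\end{aligned}\right.
\end{equation}
This uses $N$ evaluations. It is the operator extrapolation method of \cite{KLL}, a member of the mirror EP framework, with step size $a_k/(\lambda\gamma_k)$ and extrapolation parameter $a_{k-1}/a_k$. We write it in this way so that $a_k=0$ is allowed.

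Besides the weights \eqref{Wopt}, we consider the following choices for $k\geqslant1$:
\begin{align}
a_k&=\tfrac12q^{-2k-1},&\gamma_k&=q^{-2k};\label{Wq}\\
a_k&=\rho^{-k},&\gamma_k&=(1+\rho)\rho^{-k};\label{Wrho}\\
a_k&=\tfrac12\big(1-(-1)^k\big),&\gamma_k&=1\qquad(\text{for }\kappa=0).\label{Walt}
\end{align}
Choice \eqref{Wq} has the constant step size $1/(2\lambda q)$ and the extrapolation parameter $q^2$. Choice \eqref{Wrho} is that of \cite[Theorem 4]{ZD}. Choice \eqref{Walt} gives the EG method when there are no constraints. By Lemma \ref{lemW} and \eqref{qrho}, all four choices satisfy
\begin{equation}\label{gam}
\gamma_{k+1}=\gamma_k+2\kappa a_k\qquad(1\leqslant k\leqslant N).
\end{equation}

\section{Complexity analysis}

\subsection{Upper bounds}
We start from the telescoping argument of \cite{KLL,ZD}. It becomes symmetric if the solution is treated as one more iterate.

\begin{lemma}\label{lemE}
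Let $\lambda=1$, and let $u_1,\dots,u_N$ be generated by \eqref{EP} with weights satisfying \eqref{gam}. Put $u_{N+1}:=\hu$, $D_k:=D(u_k,u_{k-1})$ and $R_k:=\langle F(u_k)-F(u_{k-1}),u_k-u_{k+1}\rangle$. Then
\begin{equation}\label{energy}
\sum_{k=1}^Na_k\big[\langle F(u_k),u_k-\hu\rangle-2\kappa D(\hu,u_k)\big]
+\sum_{k=1}^{N+1}\gamma_kD_k-\sum_{k=1}^Na_kR_k\leqslant\gamma_1D(\hu,u_0).
\end{equation}
\end{lemma}

\begin{proof}
For $k\leqslant N$, Lemma \ref{lemThree} gives
\[
\langle\xi_k,u_k-\hu\rangle\leqslant\gamma_k\big(D(\hu,u_{k-1})-D(\hu,u_k)-D_k\big).
\]
Define $\xi_{N+1}$ as in \eqref{EP}, with any value of $a_{N+1}$. The inequality then holds for $k=N+1$ as well, since both sides vanish. Now sum over $k$. On the left, the coefficient of $a_k$ for $1\leqslant k\leqslant N$ is
\[
\langle F(u_{k-1}),u_k-\hu\rangle+\langle F(u_k)-F(u_{k-1}),u_{k+1}-\hu\rangle=\langle F(u_k),u_k-\hu\rangle-R_k .
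\]
By \eqref{gam}, the right-hand sides add up to $\gamma_1D(\hu,u_0)+2\kappa\sum_{k=1}^Na_kD(\hu,u_k)-\sum_{k=1}^{N+1}\gamma_kD_k$.
\end{proof}

\begin{theorem}\label{thUp}
Suppose that Assumptions \ref{asLip} and \ref{asMon} hold with $\kappa>0$. Method \eqref{EP} with the weights \eqref{Wopt} satisfies
\[
D(\hu,u_N)\leqslant E_N(\kappa)\,D(\hu,u_0).
\]
With the weights \eqref{Wq}, which do not depend on $N$, it satisfies $D(\hu,u_N)\leqslant2q^{2N}D(\hu,u_0)$.
\end{theorem}

\begin{proof}
The first sum in \eqref{energy} is nonnegative. By \eqref{GM},
\[
R_k\leqslant\frac{c_{k+1}}{c_k}D_k+\frac{c_k}{c_{k+1}}D_{k+1}.
\]
Insert this into \eqref{energy}. By Lemma \ref{lemW}, the coefficient of $D_k$ vanishes for $k\leqslant N$. The coefficient of $D_{N+1}=D(\hu,u_N)$ is
\[
\gamma_{N+1}-\tau a_N=1/\tau+(\kappa-\tau)a_N=1/\tau .
\]
Since $\gamma_1=1/(c_0c_1)$, the first claim follows.

For the weights \eqref{Wq}, use $R_k\leqslant qD_k+D_{k+1}/q$ instead. We have $qa_k=\gamma_k/2$ and $a_{k-1}/q\leqslant\gamma_k/2$. Hence $\frac12\gamma_{N+1}D_{N+1}\leqslant\gamma_1D(\hu,u_0)$, which is the second claim.
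\end{proof}

\begin{remark}
For $\kappa\leqslant1/\sqrt2$, the general parameter conditions of \cite[Theorem 2.3]{KLL} already admit \eqref{Wq}, with a prefactor of order $1/\kappa$ in place of $2$. That choice is not made there. Our main point is that the first bound in Theorem \ref{thUp} cannot be improved at all.
\end{remark}

For comparison we record the bounds of \cite{ZD} in the present setting. Part (a) is their Theorem 4 with a smaller prefactor. Part (b) is the estimate behind their Theorems 1 and 3; see also \cite[Proposition 1]{CST}.

\begin{proposition}\label{prZD}
Suppose that Assumptions \ref{asRel} and \ref{asMon} hold.
\begin{enumerate}
\item[(a)] If $\kappa>0$, the weights \eqref{Wrho} give $D(\hu,u_N)\leqslant2\rho^ND(\hu,u_0)$.
\item[(b)] If $\kappa=0$ and $N$ is odd, use the weights \eqref{Walt} and choose $\tilde u$ uniformly from $u_1,u_3,\dots,u_N$. Then $\EE\langle F(\tilde u),\tilde u-\hu\rangle\leqslant\frac{2\lambda}{N+1}D(\hu,u_0)$.
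\end{enumerate}
\end{proposition}

\begin{proof}
Insert $R_k\leqslant D_k+D_{k+1}$ into \eqref{energy}. In both cases $\gamma_k\geqslant a_k+a_{k-1}$. In case (a) we get $\rho^{-N-1}D_{N+1}\leqslant(1+\rho)\rho^{-1}D(\hu,u_0)$. In case (b) the first sum in \eqref{energy}, which runs over $(N+1)/2$ odd indices, is at most $D(\hu,u_0)$.
\end{proof}

\subsection{Lower bounds}
Our instances reveal one new coordinate per evaluation, as in the classical chain constructions \cite{NesBook,CDHS}. The new ingredient is that a pure shift, although far from monotone, is restricted monotone on a box with suitable side lengths. With $n:=N+1$, these lengths are
\begin{equation}\label{len}
\ell_i:=c_i\quad(0\leqslant i\leqslant N),\qquad\ell_n:=\sqrt{\tau/\kappa}.
\end{equation}

\begin{lemma}\label{lemChain}
Let $t_0=1$ and $t_1,\dots,t_n\in[0,1]$. Then
\begin{equation}\label{chain0}
\sum_{i=1}^jt_{i-1}(1-t_i)\geqslant1-t_j\qquad(1\leqslant j\leqslant n).
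\end{equation}
Moreover, the lengths \eqref{len} satisfy $\ell_n^2=E_N(\kappa)\sum_{j=1}^n\ell_j^2$ and
\begin{equation}\label{chain}
\sum_{i=1}^n\ell_{i-1}\ell_i\,t_{i-1}(1-t_i)\geqslant\kappa\sum_{j=1}^n\ell_j^2(1-t_j).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{chain0} follows from $t_{i-1}(1-t_i)\geqslant t_{i-1}-t_i$. By \eqref{rec}, we have $\kappa\ell_j^2=c_{j-1}c_j-c_jc_{j+1}$ for $1\leqslant j\leqslant N$. Also $\kappa\ell_n^2=c_Nc_{N+1}$ and $\ell_n\geqslant1=c_{N+1}$. Therefore
\[
\kappa\sum_{j=i}^n\ell_j^2=c_{i-1}c_i\leqslant\ell_{i-1}\ell_i\qquad(1\leqslant i\leqslant n).
\]
The equalities for $i=1$ and $i=n$ give the formula for $\ell_n^2$. The inequalities show that the left-hand side of \eqref{chain} is at least $\kappa\sum_j\ell_j^2\sum_{i\leqslant j}t_{i-1}(1-t_i)$, and \eqref{chain0} finishes the proof.
\end{proof}

\begin{theorem}\label{thBox}
Let $\kappa>0$, $\psi=\frac12\|\cdot\|_2^2$, $u_0=0$, and
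\[
\cU=\prod_{i=1}^{n}[0,\ell_i],\qquad F(x)=-\lambda\,(\ell_0,x_1,\dots,x_{n-1}),\qquad\hu=(\ell_1,\dots,\ell_n).
\]
Then Assumptions \ref{asLip} and \ref{asMon} hold with $\mu=\kappa\lambda$. After $N$ evaluations, the output of every mirror span method satisfies $D(\hu,\tilde u)\geqslant E_N(\kappa)D(\hu,u_0)$.
\end{theorem}

\begin{proof}
The Lipschitz bound is clear. With $t_i=x_i/\ell_i$, inequality \eqref{chain} gives
\[
\langle F(x),x-\hu\rangle=\sum_i\ell_{i-1}\ell_it_{i-1}(1-t_i)\geqslant\kappa\sum_j\ell_j^2(1-t_j)^2=2\kappa D(\hu,x).
\]
The operator maps $V_k$ into $V_{k+1}$, and projection onto $\cU$ preserves each $V_k$. By induction $u_k\in V_k$, so $\tilde u\in V_N$. Hence $\|\tilde u-\hu\|_2^2\geqslant\ell_n^2=E_N(\kappa)\|u_0-\hu\|_2^2$.
\end{proof}

Theorems \ref{thUp} and \ref{thBox} together give the second inequality in \eqref{q}. An algorithm that inspects the box could simply guess its corner. We therefore hide each coordinate among many others and ignore small entries, a device familiar from lower bounds for randomized methods \cite{WS}. Restricted monotonicity then requires a restoring force on the additional coordinates. For $\kappa\leqslant1$, this force does not increase the Lipschitz constant.

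\begin{theorem}\label{thRand}
Let $N\geqslant1$, $0\leqslant\kappa\leqslant1$, $\varepsilon>0$ and $\psi=\frac12\|\cdot\|_2^2$. There are a polytope $\cU$, a point $u_0\in\cU$, and a finite family of operators satisfying Assumptions \ref{asLip} and \ref{asMon} with $\mu=\kappa\lambda$ and $\hu\neq u_0$, with the following property. For every randomized algorithm making $N$ evaluations, some member of the family satisfies
\begin{align*}
\EE\,D(\hu,\tilde u)&\geqslant(1-\varepsilon)\,E_N(\kappa)\,D(\hu,u_0)&&\text{if }\kappa>0,\\
\EE\,\langle F(\tilde u),\tilde u-\hu\rangle&\geqslant(1-\varepsilon)\,\frac{2\lambda}{N+1}\,D(\hu,u_0)&&\text{if }\kappa=0.
\end{align*}
\end{theorem}

\begin{proof}
Let $\delta\in(0,1)$, $m\geqslant2$ and $\kappa':=\kappa(1+\delta)/(1-\delta)^2$. If $\kappa>0$, let $\ell_0,\dots,\ell_n$ be the lengths \eqref{len} for the parameter $\kappa'$. If $\kappa=0$, let all $\ell_i$ equal $1$. In both cases \eqref{chain} holds with $\kappa'$ in place of $\kappa$.

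Let $\cU\subset\RR^{nm}$ consist of the points $u=(\ell_1y^1,\dots,\ell_ny^n)$, where each $y^i$ is a probability vector in $\RR^m$. Let $u_0$ be the point at which every $y^i$ is uniform. For $\sigma\in\{1,\dots,m\}^n$, put $s_0:=1$ and $s_i=s_i(u):=y^i_{\sigma_i}$, and let $\hu$ be the vertex at which all $s_i$ equal $1$. With $h(t):=(t-\delta)_+$, define
\[
F_\sigma(u)_{i,j}:=\begin{cases}-\ell_{i-1}h(s_{i-1})&\text{if }j=\sigma_i,\\ \kappa\,\ell_i\,h(y^i_j)&\text{if }j\neq\sigma_i.\end{cases}
\]

We first check the assumptions. Since $\kappa\leqslant1$, each nonconstant coordinate of $F_\sigma$ is a $1$-Lipschitz function of a single coordinate of $u$. No coordinate of $u$ is used twice, so $F_\sigma$ is $1$-Lipschitz.

Put $t_i:=h(s_i)/(1-\delta)\in[0,1]$. Then $t_0=1$ and $(1-\delta)(1-t_i)\leqslant1-s_i\leqslant1-t_i$. Using $yh(y)\geqslant y^2-\delta y$ and $\sum_{j\neq\sigma_i}y^i_j=1-s_i$, we obtain
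\begin{equation}\label{minty}
\langle F_\sigma(u),u-\hu\rangle\geqslant(1-\delta)^2\sum_i\ell_{i-1}\ell_it_{i-1}(1-t_i)
+\kappa\sum_i\ell_i^2\Big[\sum_{j\neq\sigma_i}(y^i_j)^2-\delta(1-s_i)\Big].
\end{equation}
By \eqref{chain}, the first term on the right is at least $\kappa(1+\delta)\sum_i\ell_i^2(1-s_i)$. Hence
\[
\langle F_\sigma(u),u-\hu\rangle\geqslant\kappa\sum_i\ell_i^2\Big[1-s_i+\sum_{j\neq\sigma_i}(y^i_j)^2\Big]\geqslant\kappa\|u-\hu\|_2^2 ,
\]
which is Assumption \ref{asMon}.

Next we show that the last block stays hidden. Let $F^k_\sigma$ agree with $F_\sigma$ in the blocks $i\leqslant k$, and let $F^k_\sigma(u)_{i,j}=\kappa\ell_ih(y^i_j)$ for all $i>k$ and all $j$. This operator depends only on $\sigma_1,\dots,\sigma_k$. Moreover,
\begin{equation}\label{agree}
s_i(u)\leqslant\delta\ \text{ for all }i\geqslant k\quad\Longrightarrow\quad F^k_\sigma(u)=F_\sigma(u),
\end{equation}
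because both operators then vanish at the positions $(i,\sigma_i)$ with $i>k$.

Draw $\sigma$ uniformly. Consider the auxiliary run in which the $k$-th query is answered by $F^k_\sigma$, extending the algorithm arbitrarily to answers that it does not expect. Let $v_1,\dots,v_N$ be the queries in this run and let $v_n$ be the output. The point $v_k$ depends only on the seed and on $\sigma_1,\dots,\sigma_{k-1}$. A probability vector has at most $1/\delta$ entries above $\delta$. Thus, for $i\geqslant k$, the event $s_i(v_k)>\delta$ has probability at most $1/(\delta m)$. With probability at least $p:=1-n^2/(\delta m)$, none of these events occurs. In that case, \eqref{agree} and induction on $k$ show that the true run coincides with the auxiliary run, and so $s_n(\tilde u)\leqslant\delta$.

For every $\sigma$ we have $2D(\hu,u_0)=(1-1/m)\sum_{i\geqslant1}\ell_i^2$. If $\kappa>0$, then $s_n(\tilde u)\leqslant\delta$ implies
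\[
D(\hu,\tilde u)\geqslant\tfrac12(1-\delta)^2\ell_n^2\geqslant(1-\delta)^2E_N(\kappa')D(\hu,u_0).
\]
If $\kappa=0$, it implies $t_n=0$, and \eqref{minty} and \eqref{chain0} give
\[
\langle F_\sigma(\tilde u),\tilde u-\hu\rangle\geqslant(1-\delta)^2\geqslant(1-\delta)^2\,\tfrac2n\,D(\hu,u_0).
\]
Both left-hand sides are always nonnegative. Hence the bounds, multiplied by $p$, hold in expectation over $\sigma$ and the seed, and therefore in expectation over the seed for some fixed $\sigma$. Since $E_N$ is continuous, it remains to take $\delta$ small and then $m$ large.
\end{proof}

\begin{corollary}\label{cor}
Under Assumptions \ref{asLip} and \ref{asMon}, the least worst-case contraction after $N$ evaluations equals $E_N(\kappa)$. This holds among all randomized algorithms if $0<\kappa\leqslant1$, and among mirror span methods for every $\kappa>0$. Under Assumptions \ref{asRel} and \ref{asMon} with $\mu=0$, the constant $2\lambda/(N+1)$ in Proposition \ref{prZD}(b) is optimal among all randomized algorithms for every odd $N$.
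\end{corollary}

\begin{remark}
In \cite{ZD}, mirror EG takes the step $1/\lambda$ with two evaluations and mirror EP takes the step $1/(2\lambda)$ with one. The last statement of Corollary \ref{cor} explains this tie: under generalized monotonicity, both frameworks are optimal. Parallel queries do not help either. If $M$ queries are allowed in each of $N$ rounds, the proof of Theorem \ref{thRand} goes through with $p=1-Mn^2/(\delta m)$.
\end{remark}

\subsection{The relatively Lipschitz class}
The rate $q^2$ improves on $\rho$ because \eqref{GM} has a geometric mean where Assumption \ref{asRel} has an arithmetic one. We now show that the two classes can have different optimal rates. The idea of adding to the objective a term that cancels its gradient in the unseen coordinates, and of using the sum as the mirror function, is due to Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB}.

\begin{theorem}\label{thRel}
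Let $E_N^{\rm rel}(\kappa)$ be the infimum of the worst-case contractions of mirror span methods under Assumptions \ref{asRel} and \ref{asMon} with $\kappa>0$. Then
\[
\max\{q^2,(1+2\kappa)^{-1}\}^N\leqslant E^{\rm rel}_N(\kappa)\leqslant2\rho^N .
\]
\end{theorem}

\begin{proof}
In view of Proposition \ref{prZD} and Theorem \ref{thBox}, it suffices to prove $E^{\rm rel}_N(\kappa)\geqslant b^N$ for every $0<b<(1+2\kappa)^{-1}$.

In this proof let $n=N+2$, $\cU=[0,1]^n$, $u_0=0$ and $\hu=\one$, and use the convention $x_0=1$. Put $w_i=b^i$ for $i<n$ and $w_n=b^n/(1-b)$, so that $\sum_{i\geqslant j}w_i=b^j/(1-b)$. For $\delta\in(0,1)$, let $h$ be the convex function with $h(0)=0$ and $h'(t)=\min\{1,(t_+/\delta^2)^\delta\}$. Define
\[
f(x)=\sum_{i=1}^n\frac{w_i(x_{i-1}-x_i)_+^{1+\delta}}{1+\delta},\qquad
r(x)=\sum_{i=1}^nw_ih(x_i+\delta x_{i-1}),\qquad
\psi=f+r+\frac\delta2\|\cdot\|_2^2 ,
\]
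and let $F=\nabla f$. Both $f$ and $\psi-f$ are convex and continuously differentiable. Assumption \ref{asRel} with $\lambda=1$ therefore follows from the identity
\[
\langle F(v)-F(u),v-z\rangle=D_f(v,u)+D_f(z,v)-D_f(z,u).
\]

To verify Assumption \ref{asMon}, put $P(x):=\langle F(x),x-\one\rangle=(1+\delta)f(x)$. Jensen's inequality, applied to the first $j$ terms of $f$, gives
\begin{equation}\label{Pj}
P(x)\geqslant b^jn^{-\delta}(1-x_j)^{1+\delta}\qquad(1\leqslant j\leqslant n).
\end{equation}
Hence $\frac\delta2\|x-\one\|_2^2\leqslant\delta n^2b^{-n}P(x)$. Also $D_f(\one,x)=P(x)-f(x)\leqslant\delta P(x)$.

The $i$-th term of $D_r(\one,x)$ is at most $(1+\delta)w_i$. It vanishes if $x_{i-1}\geqslant\delta$, because $h$ is affine on $[\delta^2,\infty)$. So either $D_r(\one,x)=0$, or there is a least index $1\leqslant j<n$ with $x_j<\delta$. In the second case \eqref{Pj} gives
\[
D_r(\one,x)\leqslant(1+\delta)\frac{b^{j+1}}{1-b}\leqslant\frac b{1-b}\cdot\frac{(1+\delta)n^\delta}{(1-\delta)^{1+\delta}}\,P(x).
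\]
Altogether $D(\one,x)\leqslant(\frac b{1-b}+o(1))P(x)$ as $\delta\to0$, uniformly in $x$. Since $\frac b{1-b}<\frac1{2\kappa}$, Assumption \ref{asMon} holds for all small $\delta$.

On $\cU$ we have $h'(x_i+\delta x_{i-1})\geqslant x_{i-1}^\delta\geqslant(x_{i-1}-x_i)_+^\delta$, and hence $\partial_i\psi(x)\geqslant\delta x_i$. Consequently, if $\zeta\in V_k$, then the minimizer of $\psi-\langle\zeta,\cdot\rangle$ over $\cU$ lies in $V_k$. Both $F$ and $\nabla\psi$ map $V_k$ into $V_{k+1}$. By induction, the output of a mirror span method lies in $V_N$, so its last two coordinates vanish. It follows that
\[
D(\one,\tilde u)\geqslant h(1+\delta)\frac{b^n}{1-b},\qquad D(\one,0)=h(1+\delta)\frac{b^2}{1-b}+O(\delta).
\]
Since $h(1+\delta)\to1$, letting $\delta\to0$ gives $E^{\rm rel}_N(\kappa)\geqslant b^N$.
\end{proof}

\begin{remark}
We have $q^2=1+\kappa^2/2-\kappa\sqrt{1+\kappa^2/4}$. The inequality $\sqrt{1+t}\leqslant1+t/2$ then gives
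\[
\rho-q^2\leqslant\kappa^3/8 .
\]
So the optimal rate in the relatively Lipschitz class is $1-\kappa+\kappa^2/2+O(\kappa^3)$, and by Theorem \ref{thRand} this is true among all randomized algorithms. In other words, the improvement of \cite{ZD} over $(1+\kappa)^{-1}=1-\kappa+\kappa^2+O(\kappa^3)$ found the correct second-order term. At the other end, $(1+2\kappa)\rho\to1$ as $\kappa\to\infty$. Finally, $q^2<(1+2\kappa)^{-1}$ for $\kappa>3/2$. In that range, relatively Lipschitz problems are strictly harder than Lipschitz ones for mirror span methods.
\end{remark}

\subsection{The role of constraints and of monotonicity}
The instances of Theorems \ref{thBox} and \ref{thRand} are constrained and are not monotone. Since $q^2>1-\kappa$, the next result shows that neither feature can be dropped.

The iteration used for (a) is the generalized optimistic gradient method \cite{MOP}; see \cite{Bohm} for energy estimates of the same kind. The iteration used for (b) is a two-step inertial variant of \cite{MT}. It is designed to exploit monotonicity between iterates that are two steps apart.

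\begin{theorem}\label{thSep}
Let $\psi=\frac12\|\cdot\|_2^2$, and let Assumptions \ref{asLip} and \ref{asMon} hold with the Euclidean norm. Suppose that either
\begin{enumerate}
\item[(a)] $\cU=\RR^d$ and $1<\theta<6/5$, or
\item[(b)] $F$ is monotone on $\cU$ and $1<\theta<\sqrt{6/5}$.
\end{enumerate}
Then there are $C,\kappa_0>0$, depending only on $\theta$, such that for $0<\kappa\leqslant\kappa_0$ a mirror span method achieves
\[
\|u_N-\hu\|_2^2\leqslant C(1-\theta\kappa)^N\|u_0-\hu\|_2^2\qquad\text{for all }N.
\]
\end{theorem}

\begin{proof}
All norms in this proof are Euclidean. Put $u_k=u_0$ for $k<0$, and write $g_k=F(u_k)$ and $\Delta_k=g_k-g_{k-1}$.

(a) Translate so that $\hu=0$. Then $F(0)=0$ and $\|g_k\|\leqslant\|u_k\|$. Fix $\alpha\in(\theta/2,3/5)$ and iterate
\[
u_{k+1}=u_k-\alpha g_k-\tfrac12\Delta_k .
\]
The points $y_k:=u_k+\frac12g_{k-1}$ satisfy $y_{k+1}=y_k-\alpha g_k$. Expanding the squares and using Lipschitz continuity, we get
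\begin{align*}
\|y_{k+1}\|^2-\|y_k\|^2&=-2\alpha\langle g_k,u_k\rangle+(\alpha^2-\tfrac\alpha2)\|g_k\|^2-\tfrac\alpha2\|g_{k-1}\|^2+\tfrac\alpha2\|\Delta_k\|^2,\\
\|\Delta_{k+1}\|^2\leqslant\|\alpha g_k+\tfrac12\Delta_k\|^2&=(\alpha^2+\tfrac\alpha2)\|g_k\|^2-\tfrac\alpha2\|g_{k-1}\|^2+(\tfrac\alpha2+\tfrac14)\|\Delta_k\|^2 .
\end{align*}
Let $B:=\frac53\alpha^2-\frac16\alpha\in(0,\frac12)$ and $\eta:=\frac16(3-5\alpha)>0$, and define
\[
W_k:=\|y_k\|^2+\tfrac23\|\Delta_k\|^2-B\|g_{k-1}\|^2 .
\]
The two relations above give
\begin{equation}\label{diss}
W_{k+1}\leqslant W_k-2\alpha\kappa\|u_k\|^2-\eta\big(\|\Delta_k\|^2+2\alpha\|g_{k-1}\|^2\big).
\end{equation}
For every $s>0$, Young's inequality gives $W_k\leqslant(1+s)\big(\|u_k\|^2+s^{-1}(\|\Delta_k\|^2+\|g_{k-1}\|^2)\big)$. Take $s=2\alpha\kappa/\eta$. Since $2\alpha>1$, it follows from \eqref{diss} that
\[
W_{k+1}\leqslant\Big(1-\frac{2\alpha\kappa}{1+2\alpha\kappa/\eta}\Big)W_k .
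\]
The factor is positive, and it is at most $1-\theta\kappa$ for small $\kappa$. Also $W_0\leqslant\frac94\|u_0\|^2$. Finally, completing the square shows that
\[
W_k-(\tfrac12-B)\|g_{k-1}\|^2=\tfrac1{60}\|5g_{k-1}+6u_k-8g_k\|^2+\tfrac25\big(\|u_k\|^2-\|g_k\|^2\big)+\tfrac85\langle g_k,u_k\rangle\geqslant0 .
\]
Hence $\|g_{k-1}\|^2$, then $\|y_k\|^2$, and then $\|u_k\|^2$ are at most a constant multiple of $W_k$. This proves (a).

(b) Fix $\alpha\in(\theta/2,\sqrt{3/10})$. Put $\beta:=(1+2\alpha\kappa)^{-1}$ and
\[
v_k:=u_k-u_{k-1},\qquad z_k:=\tfrac2{15}v_k+\tfrac1{12}v_{k-1}-\alpha\Delta_k .
\]
For $k\geqslant1$, let $u_k$ be the projection onto $\cU$ of
\[
u_{k-1}-\tfrac{15}{17}\big(\alpha g_{k-1}+\tfrac1{12}v_{k-1}-\beta z_{k-1}\big).
\]
The projection inequality, multiplied by $\frac{17}{15}$, reads
\begin{equation}\label{proj}
\langle v_k+\alpha g_k+z_k-\beta z_{k-1},\,u_k-\hu\rangle\leqslant0 .
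\end{equation}

Fix $N$ and redefine $u_k:=\hu$ for $k>N$, changing $g_k,\Delta_k,v_k,z_k$ accordingly. Then \eqref{proj} still holds for all $k\geqslant1$, and $v_k=\Delta_k=0$ unless $1\leqslant k\leqslant N+1$. Summation by parts gives
\begin{align*}
\sum_{k\geqslant1}\beta^{-k}\langle v_k,u_k-\hu\rangle&=\sum_{k\geqslant1}\beta^{-k}\big(\tfrac12\|v_k\|^2-\alpha\kappa\|u_k-\hu\|^2\big)-\frac{\|u_0-\hu\|^2}{2\beta},\\
\sum_{k\geqslant1}\beta^{-k}\langle z_k-\beta z_{k-1},u_k-\hu\rangle&=-\sum_{k\geqslant1}\beta^{-k}\langle z_k,v_{k+1}\rangle .
\end{align*}
Monotonicity at $u_{k+1}$ and $u_{k-1}$ says that $\langle\Delta_k+\Delta_{k+1},v_k+v_{k+1}\rangle\geqslant0$. Summing \eqref{proj} with the weights $\beta^{-k}$ and using Assumption \ref{asMon}, we therefore obtain
\[
\frac{\|u_0-\hu\|^2}{2\beta}\geqslant Q_\beta(v,\Delta):=\sum_{k\in\mathbb Z}\beta^{-k}\Big[\tfrac12\|v_k\|^2-\langle z_k,v_{k+1}\rangle-\tfrac\alpha6\langle\Delta_k+\Delta_{k+1},v_k+v_{k+1}\rangle\Big].
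\]

Regard $Q_\beta$ as a quadratic form in finitely supported sequences $(v,\Delta)$. Expanding and shifting indices verifies the identity
\[
Q_1(v,\Delta)=\sum_k\Big[\tfrac14\|v_k\|^2-\tfrac56\alpha^2\|\Delta_k\|^2+\tfrac1{120}\|5v_{k+1}-2v_k-v_{k-1}+10\alpha\Delta_k\|^2\Big].
\]
Put $\bar v_k=\beta^{-k/2}v_k$ and $\bar\Delta_k=\beta^{-k/2}\Delta_k$, so that $\|\bar\Delta_k\|\leqslant\|\bar v_k\|$. Each term of $Q_\beta(v,\Delta)$ is the corresponding term of $Q_1(\bar v,\bar\Delta)$ multiplied by $\beta^{j/2}$, with $|j|\leqslant2$. Hence, for $\kappa\leqslant1$ and an absolute constant $C_0$,
\[
Q_\beta(v,\Delta)\geqslant\big(\tfrac14-\tfrac56\alpha^2-C_0\kappa\big)\sum_k\|\bar v_k\|^2 .
\]
For small $\kappa$ the coefficient is bounded below by a positive constant, and $\beta\leqslant1-\theta\kappa$. Keeping only the term $\|\bar v_{N+1}\|^2=\beta^{-N-1}\|u_N-\hu\|^2$ proves (b).
\end{proof}

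\section{Conclusion}
We have determined the exact worst-case error after $N$ operator evaluations for Lipschitz and restricted monotone VIs, and shown that a member of the mirror EP framework attains it. For relatively Lipschitz operators, the sublinear bound of \cite{ZD} is optimal under generalized monotonicity, and the linear rate is optimal through the second order in $\kappa$.

Three questions remain. First, we do not know the exact rate in the relatively Lipschitz class for any fixed $\kappa>0$; Theorem \ref{thRel} only brackets it. Second, for $\kappa>1$ our lower bounds cover mirror span methods only, and an algorithm that exploits its knowledge of $\cU$ might do better. Third, the optimal constants for the unconstrained and the monotone subclasses are unknown. We do not claim that the values $6/5$ and $\sqrt{6/5}$ in Theorem \ref{thSep} are sharp.

\section*{Appendix}
\noindent{\bf Proof of Lemma \ref{lemW}.}
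Put $p_k:=c_0c_k-c_1c_{k+1}$ for $0\leqslant k\leqslant N$. The formulas for $c_0$ and $c_1$ after \eqref{shift} give
\[
p_N=\tau^2\Phi_{N+1}-\Phi_{N-1},\qquad p_{N-1}=\kappa\tau^2\Phi_{N+1}+(1+2\kappa\tau-\tau^2)\Phi_N .
\]
By the definition of $\tau$, we have $p_N\geqslant0$, with equality if $\tau>\kappa$. Thus $a_N(\tau-\kappa)=0$. Since $\tau=\kappa$ or $\tau\leqslant1$, we also have $p_{N-1}>0$. By \eqref{rec}, $p_{k-1}=\kappa p_k+p_{k+1}$ for $1\leqslant k<N$. Hence all $p_k$ and all $a_k$ are nonnegative. Clearly $a_0=0$.

For $1\leqslant k\leqslant N$, identity \eqref{shift} with $j=1$ and $j=0$ gives
\begin{align*}
\Phi_kp_kc_{k-1}+\Phi_{k-1}p_{k-1}c_{k+1}
&=c_0c_{k-1}(\Phi_kc_k+\Phi_{k-1}c_{k+1})-c_1c_{k+1}(\Phi_kc_{k-1}+\Phi_{k-1}c_k)\\
&=c_0c_1(c_{k-1}-c_{k+1})=\kappa c_0c_1c_k .
\end{align*}
Dividing by $\kappa c_0c_1c_{k-1}c_kc_{k+1}$, we obtain $a_k+a_{k-1}=1/(c_{k-1}c_{k+1})$. Therefore
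\[
\gamma_{k+1}-\gamma_k=\frac{c_{k-1}-c_{k+1}}{c_{k-1}c_kc_{k+1}}+\kappa(a_k-a_{k-1})=2\kappa a_k
\]
and
\[
a_kc_{k+1}+a_{k-1}c_{k-1}=(a_k+a_{k-1})c_{k+1}+\kappa a_{k-1}c_k=\frac1{c_{k-1}}+\kappa a_{k-1}c_k=\gamma_kc_k .
\]
\hfill$\square$

\end{document}
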